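\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observ}{Observation}

\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathscr{T}}
\DeclareMathOperator{\supp}{supp}

\title{How Much Spare Capacity Does the Fractional Marriage Problem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In Lenchner's Fractional Marriage Problem (FMP), each of $n$ girls chooses from her own list a combination of fractions of boys summing to one, and no boy may be used to a total extent above one. Lenchner proved that the FMP is NP-Complete, even when all fractions are $\frac12$, and asked what happens if the capacity of the boys is raised. Classical LP-rounding shows that capacity $2$ suffices for solvable instances.

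We prove that, for every fixed $0<\gamma<1$, it is NP-hard to distinguish solvable instances from those that remain unsolvable at capacity $2-n^{-1+\gamma}$. Unless P = NP the exponent is optimal: a weighted Hall condition, which every solvable instance satisfies, yields a marriage at capacity $2-1/n$ in polynomial time. Under the Exponential Time Hypothesis, no polynomial-time algorithm attains $2-\omega(\log n)/n$.

When all fractions are multiples of $1/q$, for a fixed $q\ge2$, we show that the best capacity attainable in polynomial time is exactly $2-1/q$, unless P = NP. This holds even with at most two choices per girl and two boys per choice. We also treat marriages that leave some girls single, and instances whose only fractions are $1$ and $1/q$.

\section{Introduction}

Many LP-rounding algorithms end by giving each client one of several options without badly overloading any resource. If every option takes up one whole resource, this is a matching problem, and Hall's Marriage Theorem \cite{Hall} says when it can be solved. Lenchner \cite{Lenchner}, motivated by facility location, introduced a version in which an option may spread its unit of demand over several resources.

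An instance $\F=(G,B,\{\T_g\}_{g\in G})$ of this \textbf{Fractional Marriage Problem} has a set $G$ of $n$ girls, a set $B$ of boys, and for each girl a nonempty list $\T_g$ of \textbf{tradeoffs}. A tradeoff is a vector $t$ of nonnegative rationals with $\sum_{b\in B}t(b)=1$. We write it as the set of its nonzero \textbf{fragments}, as in $\{\frac23b,\frac13b'\}$. If every tradeoff is a \textbf{whole boy} $\{b\}$, we have the Classical Marriage Problem (CMP).

\begin{definition}
A \textbf{marriage} gives each girl one tradeoff from her list. The \textbf{load} of a boy $b$ is the sum of $t(b)$ over the chosen tradeoffs. A marriage is \textbf{at capacity $c$} if no load exceeds $c$. Let $\lambda(\F)$ be the least capacity at which $\F$ has a marriage, and call $\F$ \textbf{solvable} if $\lambda(\F)\le1$. Define $\lambda_k(\F)$ in the same way, except that up to $k$ girls may stay \textbf{single} and receive no tradeoff. An algorithm \textbf{attains} capacity $c$ if it finds a marriage at capacity $c$ in every solvable instance.
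\end{definition}

The main theorem of \cite{Lenchner} is that deciding solvability is NP-Complete. A second reduction there shows that this persists when all fractions are $\frac12$. The fifth open problem of that paper asks whether some constant multiple of the set of boys, that is, some constant capacity, makes the problem tractable.

Results from other areas give a partial answer. The rounding theorem of Karp, Leighton, Rivest, Thompson, Vazirani and Vazirani \cite{KLRTVV}, a relative of the Beck--Fiala theorem \cite{BF}, finds in any solvable instance a marriage with all loads below $2$. If the fractions are multiples of $1/q$, the loads are therefore at most $2-1/q$. In the other direction, loads in a half-integral instance are half-integers, so Lenchner's second reduction shows that attaining any capacity below $\frac32$ is NP-hard.

The FMP also contains scheduling on unrelated machines. A job is a girl, and running it for time $p\le1$ on machine $b$ is the tradeoff $\{pb,(1-p)b'\}$, where $b'$ is a \textbf{private} boy, one who occurs nowhere else. For that problem Lenstra, Shmoys and Tardos \cite{LST} gave a $2$-approximation and proved NP-hardness below $\frac32$, and Shchepin and Vakhania \cite{SV} obtained the ratio $2-1/m$ on $m$ machines. Very recently Azar, Panigrahi and Vardi \cite{APV} ruled out the ratio $2-2^{-(\log N)^c}$ on inputs of size $N$, for some $c>0$. They assume Almost-ETH, which says that 3-SAT on $\nu$ variables cannot be solved in time $2^{O(\nu^{1-\delta})}$ for any $\delta>0$. Their bound carries over to the FMP, and it is the strongest earlier lower bound that we know. Their instances have only two finite processing times, and for such instances Bamas et al.\ \cite{BLMRS} achieve $2-n^{-\delta}$ in polynomial time for every fixed $\delta>0$. Assuming only P $\ne$ NP, we know of no earlier bound for the FMP above $\frac32$.

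We close the gap between $\frac32$ and $2$, and we determine how closely $2$ must be approached.

\begin{theorem}\label{thm:main} \textbf{Capacity Threshold Theorem}
\begin{enumerate}[(a)]
\item For every fixed $0<\gamma<1$, it is NP-hard to distinguish solvable instances from instances with $\lambda(\F)>2-n^{-1+\gamma}$. This holds even with at most three tradeoffs per girl, at most two fragments per tradeoff, and at most $2n$ boys.
\item A deterministic polynomial-time algorithm attains capacity $2-1/n$ on all solvable instances.
\item For every fixed integer $q\ge2$, it is NP-hard to distinguish solvable instances from instances with $\lambda(\F)\ge2-1/q$. This holds even if each girl has at most two tradeoffs and every tradeoff has the form $\{\frac{q-1}{q}b,\frac1qb'\}$.
\end{enumerate}
\end{theorem}

The case $q=2$ of (c) contains the half-integral theorem of \cite{Lenchner}. For general $q$, part (c) shows that the guarantee $2-1/q$ coming from \cite{KLRTVV} cannot be lowered at all unless P = NP. The proof of (a) is a direct reduction from satisfiability and does not use the PCP theorem. Our hard instances have tradeoffs containing more than one non-private boy, so they give no new lower bound for unrelated machines.

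The paper is organized as follows. Section \ref{sec:hard} proves (a) and gives two refinements, one under the Exponential Time Hypothesis (ETH) and one allowing single girls. Section \ref{sec:hall} proves a Hall-type theorem, with the best possible capacity, that implies (b). Section \ref{sec:line} proves (c), and then shows that the problem remains NP-hard at capacities close to $2$ when the only fractions are $1$ and $1/q$, for large $q$. We end with some further problems.

\section{NP-Hardness of the FMP with Spare Capacity}\label{sec:hard}

Suppose a girl takes a whole boy who is also wanted by a second girl. At any capacity below $2$, the second girl has to go elsewhere. We arrange for her alternative to consist of nearly all of another boy, which displaces a third girl, together with a small fragment that we can place where we like. Along a chain of such displacements the small fragments add up, so one choice can fill several boys completely.

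As an example, take $\psi=(X\vee Y)\land(\neg X)$ and the tradeoff sets
\begin{align*}
\T_{g_1}&=\{\{a_0\},\{e\}\}, &
\T_{h_j}&=\{\{a_{j-1}\},\{\tfrac23a_j,\tfrac13c\}\}\quad(j=1,2,3),\\
\T_{g_2}&=\{\{a'_0\}\}, &
\T_{h'_j}&=\{\{a'_{j-1}\},\{\tfrac23a'_j,\tfrac13c\}\}\quad(j=1,2,3).
\end{align*}
The girls $g_1,g_2$ stand for the clauses, and the boys $a_0,e,a'_0$ for the literals $X,Y,\neg X$. Consider a marriage with all loads below $\frac53$. Since $g_2$ takes $a'_0$, the girls $h'_1,h'_2,h'_3$ are forced in turn to take their second tradeoffs, and together they use all of $c$. If $g_1$ took $a_0$, the other chain would do the same and $c$ would have load $2$. Hence $g_1$ takes $e$, which corresponds to satisfying the first clause by $Y$.

Long paths of heavy jobs are familiar from the integrality gaps for graph balancing of Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS}. What we add is the accumulation of the small fragments. A chain of length $O(q)$ will withstand every capacity below $2-1/q$, and this linear dependence on $q$ gives the exponent in Theorem \ref{thm:main}(a).

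Call a CNF formula \textbf{sparse} if each clause has one, two or three literals, on distinct variables, and each variable occurs in at most five clauses. Satisfiability of sparse formulas is NP-Complete, by the usual replacement of a variable with copies joined in a cycle of implications.

\begin{lemma}\label{lem:chain} \textbf{Chain Reduction}
Given a sparse formula $\phi$ with $M$ clauses and integers $q\ge2$ and $n\ge13qM$, one can construct, in time polynomial in $n$, an instance $\F$ with exactly $n$ girls such that:
\begin{enumerate}[(i)]
\item There are at most $2n$ boys and at most three tradeoffs per girl. Every tradeoff is a whole boy or has the form $\{\frac{q-1}{q}b,\frac1qb'\}$.
\item If $\phi$ is satisfiable, then $\F$ is solvable.
\item For every $k\ge0$, if $\lambda_k(\F)<2-1/q$, then some truth assignment falsifies at most $k$ clauses of $\phi$.
\end{enumerate}
\end{lemma}

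\begin{proof}
Call two occurrences of literals in $\phi$ \emph{opponents} if one literal is the negation of the other. An occurrence $o$ has $r_o\le4$ opponents. For each unordered pair $\{o,o'\}$ of opponents, create a \emph{conflict boy} $c_{\{o,o'\}}$.

For each occurrence $o$, create a chain consisting of boys $a_{o,j}$ for $0\le j\le qr_o$ and girls $h_{o,j}$ for $1\le j\le qr_o$. Divide these girls into $r_o$ groups of $q$, one group for each opponent of $o$. A girl $h_{o,j}$ in the group of $o'$ has the tradeoff set
\[
\Big\{\{a_{o,j-1}\},\ \big\{\tfrac{q-1}{q}a_{o,j},\tfrac1q c_{\{o,o'\}}\big\}\Big\}.
\]
We say that she \emph{stays} if she takes the first tradeoff and \emph{moves} if she takes the second. For each clause, create a \emph{clause girl} whose tradeoffs are the whole boys $\{a_{o,0}\}$, where $o$ ranges over the occurrences in the clause. If she takes $a_{o,0}$, we say that she \emph{picks} $o$.

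So far there are at most $M+12qM\le n$ girls. Bring the number up to $n$ by adding girls whose only tradeoff is a private whole boy. Each chain has one more boy than it has girls, there are at most $3M$ chains, and there are at most $6M$ conflict boys. Thus $|B|\le n+9M\le2n$, and (i) holds.

For (ii), fix a satisfying assignment and let each clause girl pick a true occurrence. Let all girls on the chains of picked occurrences move, and let all other chain girls stay. Each chain boy is used by at most one girl. Two opponents cannot both be true, so each conflict boy receives at most $q$ fragments of size $1/q$. All loads are at most $1$.

For (iii), suppose that at most $k$ girls are single and all loads are below $2-1/q$. Call a clause \emph{intact} if neither its clause girl nor any girl on the chains of its occurrences is single. Each girl belongs to at most one clause, so at most $k$ clauses are not intact.

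Let $o$ be the occurrence picked in an intact clause. We claim that every girl on its chain moves. Indeed, $a_{o,j-1}$ receives at least $\frac{q-1}{q}$ from a girl other than $h_{o,j}$: from the clause girl if $j=1$, and by induction from $h_{o,j-1}$ if $j>1$. If $h_{o,j}$ stayed, his load would be at least $2-1/q$. This proves the claim. The chain of $o$ therefore contributes $1$ to the load of $c_{\{o,o'\}}$ for every opponent $o'$.

No boy has load $2$, so no two occurrences picked in intact clauses are opponents. Some truth assignment therefore makes them all true, and it satisfies every intact clause.
\end{proof}

Given $n\ge26M$, we usually apply the lemma with the largest permitted $q$:
\begin{equation}\label{eq:q}
q=\Big\lfloor\frac{n}{13M}\Big\rfloor\ge2,\qquad\text{so that}\qquad\frac1q\le\frac{26M}{n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Given a sparse formula $\phi$ with $M$ clauses, let $n=(27M)^{\lceil1/\gamma\rceil}$ and choose $q$ by (\ref{eq:q}). The Chain Reduction takes time polynomial in $M$. If $\phi$ is satisfiable, then $\F$ is solvable. Otherwise, part (iii) with $k=0$, together with $n^\gamma\ge27M$, gives
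\[
\lambda(\F)\ \ge\ 2-\frac1q\ \ge\ 2-\frac{26M}{n}\ >\ 2-n^{-1+\gamma}.\qedhere
\]
\end{proof}

Lenchner noted that NP-Completeness excludes an exact analog of Hall's theorem unless NP = co-NP. The same reasoning now excludes approximate analogs.

\begin{cor}\label{cor:nohall}
Fix $0<\gamma<1$. Unless NP = co-NP, no language in NP contains every instance with $\lambda(\F)>2-n^{-1+\gamma}$ while containing no solvable instance.
\end{cor}

\begin{proof}
The preceding reduction would reduce unsatisfiability of sparse formulas to such a language.
\end{proof}

Other choices of parameters in the Chain Reduction give the next two theorems, which are proved in Appendix \ref{app:parameters}. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in deterministic time $O(2^{\delta\nu})$.

\begin{theorem}\label{thm:eth}
Assume ETH. The following hold for deterministic algorithms.
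\begin{enumerate}[(i)]
\item If $f(n)/\log n\to\infty$, no polynomial-time algorithm attains capacity $2-f(n)/n$ for all large $n$.
\item There is a constant $a>0$ such that, for every fixed $0<\varepsilon\le1$, no algorithm attains capacity $2-\varepsilon$ in time $2^{a\varepsilon n}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:singles}
There is an absolute constant $C$ with the following property. Fix $0<\gamma<1$, and let $k=k(n)$ be an integer function, computable in time polynomial in $n$, with $n^\gamma\le k(n)\le n/C$ for all large $n$. Then it is NP-hard to distinguish solvable instances from instances with $\lambda_k(\F)>2-Ck/n$.
\end{theorem}

\section{A Marriage Theorem for the FMP}\label{sec:hall}

Corollary \ref{cor:nohall} leaves room for a Hall-type theorem only at capacities extremely close to $2$. We now prove such a theorem.

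\begin{definition}
An instance satisfies the \textbf{weighted Hall condition} if, for all weights $w:B\to\mathbb{R}_{\ge0}$,
\begin{equation}\label{eq:hall}
\sum_{g\in G}\ \min_{t\in\T_g}\ \sum_{b\in B}w(b)t(b)\ \le\ \sum_{b\in B}w(b).
\end{equation}
\end{definition}

Every solvable instance satisfies this condition, as one sees by taking the weighted sum of the loads in a marriage at capacity $1$. For the CMP it is equivalent to Hall's condition. Indeed, weights in $\{0,1\}$ say that no set of $s$ boys contains the lists of more than $s$ girls, and the inequality for general $w$ follows by integrating over the level sets of $w$. Like Ore's defect form of Hall's theorem \cite{Ore}, our statement allows some girls to stay single.

\begin{theorem}\label{thm:hall} \textbf{Marriage Theorem for the FMP}
Let $\F$ have $n$ girls, and let $0\le k<n$ be an integer. If $\F$ satisfies the weighted Hall condition, then
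\[
\lambda_k(\F)\le2-\frac{k+1}{n}.
\]
In deterministic polynomial time one can find either a marriage at this capacity with at most $k$ single girls, or weights violating (\ref{eq:hall}).
\end{theorem}

The case $k=0$ gives Theorem \ref{thm:main}(b). For the CMP it gives Hall's theorem, because an integer load below $2$ is at most $1$. For $k$ as in Theorem \ref{thm:singles}, the two theorems show that, unless P = NP, the best capacity attainable in polynomial time with $k$ single girls is $2-\Theta(k/n)$.

A \textbf{relaxed marriage} $x$ consists of numbers $x_{g,t}\ge0$, for $g\in G$ and $t\in\T_g$, with $\sum_tx_{g,t}=1$ for each $g$. Write $L_b(x)=\sum_{g,t}x_{g,t}\,t(b)$ for the load of $b$. The next lemma rounds a relaxed marriage by the iterative method of \cite{BF,KLRTVV}. That method raises each load by less than $1$. We save a total of one unit on this bound, and the saving may be shared among the boys in any prescribed way. It comes from allowing loads to decrease; for another gain from one-sided constraints, see Kir\'aly, Lau and Singh \cite{KLS}.

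\begin{lemma}\label{lem:round}
Let $x$ be a rational relaxed marriage, and let $\delta_b\ge0$ be rationals with $\sum_{b\in B}\delta_b\le1$. In polynomial time one can find a marriage in which every boy $b$ has load at most
\[
c_b:=L_b(x)+1-\delta_b.
\]
Moreover, the inequality can be made strict for any one prescribed boy $b_0$ with $\delta_{b_0}<1$.
\end{lemma}

\begin{proof}
For a relaxed marriage $y$, let $\supp y$ be the set of pairs $(g,t)$ with $y_{g,t}>0$, and put
\[
U_b(y)=\sum_{(g,t)\in\supp y}t(b),\qquad d(y)=|\supp y|-n.
\]
We have $U_b(y)\ge L_b(y)$ for each $b$. Since every tradeoff sums to one,
\begin{equation}\label{eq:count}
\sum_{b\in B}\big(U_b(y)-L_b(y)\big)=\sum_{(g,t)\in\supp y}(1-y_{g,t})=d(y).
\end{equation}
Starting with $y=x$ and $R=B$, we maintain a relaxed marriage $y$ and a set $R\subseteq B$ such that:
\begin{enumerate}[(1)]
\item $L_b(y)\le L_b(x)$ for every $b\in R$.
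\item $U_b(y)\le c_b$ for every $b\notin R$, with strict inequality if $b=b_0$.
\end{enumerate}
If $d(y)=0$, then $y$ is a marriage and $L_b(y)=U_b(y)$ for all $b$. Since $L_b(x)\le c_b$, strictly for $b_0$, the two invariants give the conclusion. While $d=d(y)\ge1$, we take one of the following steps.

\smallskip
\noindent\emph{Case 1: $|R|\le d$.} Let $V$ be the space of real vectors $v$ that vanish outside $\supp y$ and satisfy $\sum_tv_{g,t}=0$ for each girl. It has dimension $d$. Consider the linear map $V\to\mathbb{R}^R$ given by $v\mapsto(L_b(v))_{b\in R}$. If its kernel is nontrivial, choose a nonzero $v$ in the kernel. Otherwise $|R|=d$ and the map is bijective, and we choose $v$ with $L_b(v)=-1$ for all $b\in R$.

In either case $v\ne0$, so $v$ has a negative coordinate. Replace $y$ by $y+\theta v$, with $\theta>0$ as large as nonnegativity allows. The support strictly shrinks, no load in $R$ increases, and no $U_b$ increases. Both invariants are preserved.

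\smallskip
\noindent\emph{Case 2: $|R|\ge d+1$.} By the first invariant and (\ref{eq:count}),
\[
\sum_{b\in R}\big(U_b(y)-c_b\big)\ \le\ \sum_{b\in R}\big(U_b(y)-L_b(y)\big)-|R|+\sum_{b\in R}\delta_b\ \le\ d-|R|+1\ \le\ 0.
\]
If some $b\in R$ has $U_b(y)<c_b$, remove him from $R$. Otherwise $U_b(y)=c_b$ for every $b\in R$. As $|R|\ge2$, we can then remove a boy other than $b_0$. Both invariants are preserved.

\smallskip
Each step shrinks $\supp y$ or $R$, so there are at most $|\supp x|+|B|$ steps. The linear system in Case 1 has coefficients taken from $\{0,\pm1\}$ and the fractions of the instance. Hence $v$ can be scaled by a positive number to an integer vector of polynomial bit length. The step then multiplies a common denominator of $y$ by the absolute value of one coordinate of $v$. All numbers therefore keep polynomial bit length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hall}]
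Let $x$ range over relaxed marriages and $w$ over nonnegative weights summing to one. Linear programming duality gives
\[
\min_x\max_bL_b(x)=\max_w\min_x\sum_bw(b)L_b(x)=\max_w\sum_g\min_{t\in\T_g}\sum_bw(b)t(b).
\]
Thus in polynomial time we obtain either weights violating (\ref{eq:hall}), or a rational relaxed marriage $x$ with $L_b(x)\le1$ for all $b$. Assume the latter, and note that $\sum_bL_b(x)=n$.

Add a new boy $b_0$, and add the tradeoff $\{b_0\}$ to every list. Choosing it will mean staying single. Define a relaxed marriage $x'$ by multiplying $x$ by $1-k/n$ and giving each new tradeoff the weight $k/n$. Then $L_{b_0}(x')=k$. Apply Lemma \ref{lem:round} to $x'$, with $\delta_{b_0}=0$ and with $\delta_b=L_b(x)/n$ for the original boys.

The load of $b_0$ in the resulting marriage is an integer strictly below $k+1$, so at most $k$ girls are single. An original boy $b$ has load at most
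\[
\Big(1-\frac kn\Big)L_b(x)+1-\frac{L_b(x)}{n}
=1+\Big(1-\frac{k+1}{n}\Big)L_b(x)\le2-\frac{k+1}{n}.\qedhere
\]
\end{proof}

\begin{observ}
For $k=0$, the capacity in Theorem \ref{thm:hall} is best possible for every $n$.
\end{observ}
\noindent\textbf{Reason:} We adapt the standard gap example for scheduling. Take $n$ boys. One girl accepts any whole boy, and each of the other $n-1$ girls insists on $1/n$ of every boy. Spreading the first girl's choice uniformly gives a relaxed marriage with all loads equal to $1$, so (\ref{eq:hall}) holds. In every marriage, the boy she chooses has load $2-1/n$.

\section{The Dividing Line for Each Denominator}\label{sec:line}

Lenchner asked how expressive the tradeoffs must be for the FMP to become hard, and showed that halves suffice. Once spare capacity is allowed, the answer depends on the denominator. The Chain Reduction already shows that it is NP-hard to beat $2-1/q$ when the fractions are multiples of $1/q$. We now remove its need for whole boys and for a third tradeoff.

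We use the following theorem of Austrin, Guruswami and H\aa stad \cite{AGH}. Fix $q\ge2$, and consider CNF formulas with exactly $2q-1$ literals per clause. It is NP-hard to distinguish those having an assignment with at least $q-1$ true literals in every clause from those that are unsatisfiable. Our variable gadget is a version of the truth-setting ring in the classical reduction to three-dimensional matching \cite{GJ}.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Take such a formula and list each clause twice, so that every variable that occurs does so at least twice. Create a \emph{clause boy} for each clause in the list.

For a variable $X$ with $d$ occurrences, indexed by $j$ modulo $d$, create a ring of boys $a_j$ and girls $h_j$. The girl $h_j$ has the two tradeoffs
\[
\text{TRUE: }\big\{\tfrac{q-1}{q}a_j,\tfrac1qe_j\big\},\qquad
\text{FALSE: }\big\{\tfrac{q-1}{q}a_{j+1},\tfrac1qe'_j\big\}.
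\]
If occurrence $j$ is the literal $X$, then $e'_j$ is the boy of its clause and $e_j$ is private. If it is $\neg X$, then $e_j$ is the boy of its clause and $e'_j$ is private. Thus $h_j$ uses the clause boy exactly when her truth value falsifies her occurrence. For each $j$, also create a girl whose only tradeoff consists of $\frac{q-1}{q}$ of a private boy and $\frac1q$ of $a_j$. All tradeoffs have the required form.

Suppose that an assignment makes at least $q-1$ literals true in every clause. Let every ring girl choose the value of her variable. Each $a_j$ then has load $\frac{q-1}{q}+\frac1q=1$. Each clause has at most $q$ false literals, so its boy has load at most $1$. The instance is solvable.

Conversely, suppose that a marriage has all loads below $2-1/q$. If the girls of some ring did not all choose the same truth value, then for some $j$ the girl $h_j$ would choose FALSE and $h_{j+1}$ would choose TRUE. The load of $a_{j+1}$ would be
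\[
2\cdot\frac{q-1}{q}+\frac1q=2-\frac1q,
\]
a contradiction. So the rings define a truth assignment. If this assignment falsified a clause, the boy of that clause would have load $(2q-1)/q=2-1/q$. Hence the formula is satisfiable.
\end{proof}

\begin{cor}
Fix positive integers $q,r,s$. Consider the instances whose fractions are multiples of $1/q$, with at most $r$ fragments per tradeoff and at most $s$ tradeoffs per girl. If $\min(q,r,s)=1$, they can be solved exactly in polynomial time. Otherwise, unless P = NP, the least capacity attainable on them in polynomial time is exactly $2-1/q$.
\end{cor}

\begin{proof}
If $q=1$ or $r=1$, the problem is the CMP. If $s=1$, there is only one marriage to check. In the remaining cases, Theorem \ref{thm:hall} gives loads that are multiples of $1/q$ and less than $2$, and Theorem \ref{thm:main}(c) excludes every capacity below $2-1/q$.
\end{proof}

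\subsection{Whole Boys and Equal Shares}

Both reductions above rely on very uneven tradeoffs when $q$ is large. Another natural extension of the half-integral case is to require every tradeoff to consist of $q$ equal shares. That problem behaves quite differently: the rounding theorem of Harris and Srinivasan \cite{HS} attains capacity $1+O(\sqrt{(\log q)/q})$ in randomized polynomial time. Whole boys alone, of course, need no spare capacity. Nevertheless, allowing both kinds of tradeoff brings the threshold back to nearly $2$.

\begin{theorem}\label{thm:shares}
There is a constant $c>0$ such that, for every sufficiently large fixed integer $q$, it is NP-hard to distinguish solvable instances from instances with $\lambda(\F)>2-q^{-c}$, even if every nonzero fraction is $1$ or $1/q$.
\end{theorem}

We reduce from Label Cover. An instance consists of a bipartite graph, a nonempty set $\Sigma_v$ of labels for each vertex $v$, and a set of \emph{compatible} pairs of labels for each edge. A labeling satisfies an edge if it gives the endpoints compatible labels. We use the following standard consequence of the bounded-occurrence PCP theorem \cite{Feige} and Raz's parallel repetition theorem \cite{Raz}. There is a constant $\beta>0$ such that, for every fixed $\ell\ge1$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $2^{-\beta\ell}$ fraction of them. This holds with degrees at most $\Delta=5^\ell$ and label sets of size at most $K=7^\ell$.

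As in the reductions between allocation and scheduling in \cite{BLMRS}, a large demand will force a few small demands to go elsewhere. Here we use this effect to compare the most popular labels of adjacent vertices.

\begin{proof}[Proof of Theorem \ref{thm:shares}]
Let $\ell$ be the largest integer with $2\cdot245^\ell\le q$, and take a Label Cover instance as above. For each ordered pair $(u,v)$ of adjacent vertices and each $i\in\Sigma_u$, form the \emph{test}
\[
S(u,v,i)=\{(u,i)\}\cup\{(v,j):j\in\Sigma_v\text{ is incompatible with }i\text{ on the edge }uv\}.
\]
Tests with different indices are regarded as different. For each test $S$, create a boy $b_{S,s}$ for every $s\in S$, and a \emph{tester girl} who accepts any one of these boys whole.

For each vertex $v$, create $q$ \emph{voter girls}. Each has one tradeoff for every label $j\in\Sigma_v$. It contains $1/q$ of every boy $b_{S,s}$ with $(v,j)\in S\setminus\{s\}$, and it is completed with shares $1/q$ of private boys. This is possible because $(v,j)$ lies in at most $\Delta(K+1)$ tests, each test contributes at most $K$ boys, and
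\[
\Delta K(K+1)<2\cdot245^\ell\le q.
\]

Given a marriage, let $z(v,j)$ be the fraction of the voters of $v$ who choose $j$, and put $z(S)=\sum_{s\in S}z(s)$. The voters place a total load of exactly $z(S)-z(s)$ on $b_{S,s}$.

Suppose that some labeling satisfies every edge, and let all voters follow it. Then $z$ takes values in $\{0,1\}$, and each test $S$ contains at most one element $s$ with $z(s)=1$. Let the tester take $b_{S,s}$ for this element, or any of her boys if there is no such element. Her boy receives nothing from the voters, and every other boy of the test receives at most $1$. The instance is solvable.

Now suppose that there is a marriage at capacity $2-\varepsilon$, where $\varepsilon=q^{-c}$. Considering the boy chosen by each tester, we find that
\begin{equation}\label{eq:test}
z(S)-\max_{s\in S}z(s)\le1-\varepsilon\qquad\text{for every test }S.
\end{equation}
For each vertex $v$, fix a label $i_v$ maximizing $z(v,i_v)$. Take any edge, and name its endpoints $u,v$ so that $z(u,i_u)\ge z(v,i_v)$. In the test $S(u,v,i_u)$, the maximum in (\ref{eq:test}) is attained at $(u,i_u)$. The left side of (\ref{eq:test}) is therefore the fraction of the voters of $v$ whose labels are incompatible with $i_u$. So at least an $\varepsilon$ fraction of them choose labels compatible with $i_u$.

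Label the vertices independently at random. With probability $\frac12$, give a vertex $v$ the label $i_v$, and otherwise give it the label of one of its voters, chosen uniformly. By the preceding paragraph, each edge is satisfied with probability at least $\varepsilon/4$. Hence some labeling satisfies at least this fraction of the edges.

Finally, $q<2\cdot245^{\ell+1}<2^{8\ell+9}$, so $2^{-\beta\ell}<2^{9\beta/8}q^{-\beta/8}$. With $c=\beta/9$ and $q$ sufficiently large, this is less than $\varepsilon/4$. A no-instance of Label Cover therefore yields $\lambda(\F)>2-q^{-c}$.
\end{proof}

\section{Further Problems}

\begin{enumerate}[1.]
\item Under ETH, a logarithmic factor separates the saving $1/n$ in Theorem \ref{thm:main}(b) from the savings excluded by Theorem \ref{thm:eth}. Can capacity $2-s/n$ be attained in time $2^{O(s)}$ times a polynomial? This would close the gap.
\item For each fixed $p<1$, is some constant capacity below $2$ attainable in polynomial time when no fraction exceeds $p$?
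\item What is the best exponent in Theorem \ref{thm:shares}? Theorem \ref{thm:hall} shows that it is at most $1$, unless P = NP.
\item Does Theorem \ref{thm:main}(a) hold with two tradeoffs per girl? Our reduction for two tradeoffs treats only fixed $q$.
\end{enumerate}

\appendix
\section{Proofs of the Refined Lower Bounds}\label{app:parameters}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
Making a 3-CNF formula sparse increases its number of clauses by only a constant factor. By the sparsification lemma \cite{IPZ}, ETH therefore gives a constant $\delta_0>0$ such that satisfiability of sparse formulas with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$.

An algorithm that attains a capacity below $2-1/q$ on the instance of Lemma \ref{lem:chain} decides whether $\phi$ is satisfiable. We run it for its allotted time, and accept exactly when it returns a marriage with all loads below $2-1/q$.

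For (i), fix a small rational $\delta>0$ and let $n=2^{\lceil\delta M\rceil}$. For large $M$ we have $n\ge26M$, and also $f(n)>26M$, because $f(n)/\log n\to\infty$. With $q$ chosen by (\ref{eq:q}), this gives $2-f(n)/n<2-1/q$. A polynomial-time algorithm would thus decide satisfiability in time $n^{O(1)}=2^{O(\delta M)}$, where the exponent of $n$ does not depend on $\delta$. For small enough $\delta$ this is a contradiction.

For (ii), let $a=\delta_0/27$, $q=\lfloor1/\varepsilon\rfloor+1$ and $n=13qM$. Then $2\le q\le2/\varepsilon$ and $2-\varepsilon<2-1/q$. Since $\varepsilon n\le26M$, the proposed algorithm would decide satisfiability in time $2^{26aM}M^{O(1)}=O(2^{\delta_0M})$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singles}]
By the bounded-occurrence form of the PCP theorem \cite{Feige}, there is a rational $0<\rho<1$ for which it is NP-hard to distinguish satisfiable sparse formulas from those in which every assignment falsifies more than a $\rho$ fraction of the clauses. Set $C=53/\rho$.

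Given such a formula with $M$ clauses, where we may assume that $M$ is large, let $n=M^{\lceil1/\gamma\rceil}$ and $k=k(n)$. Then $M\le k\le n/C$. Let $\phi'$ consist of $\lceil k/(\rho M)\rceil$ copies of the formula on disjoint sets of variables. Its number $M'$ of clauses satisfies
\[
\frac k\rho\ \le\ M'\ \le\ \frac k\rho+M\ \le\ \frac{2k}{\rho}.
\]
In particular, $26M'\le52k/\rho<Ck\le n$. Apply Lemma \ref{lem:chain} to $\phi'$, choosing $q$ by (\ref{eq:q}) with $M'$ in place of $M$. This takes time polynomial in $M$.

If the original formula is satisfiable, then $\F$ is solvable. In the other case, every assignment falsifies more than $\rho M'\ge k$ clauses of $\phi'$. Part (iii) of the lemma then gives
\[
\lambda_k(\F)\ \ge\ 2-\frac1q\ \ge\ 2-\frac{26M'}{n}\ >\ 2-\frac{Ck}{n}.\qedhere
\]
\end{proof}

\end{document}
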